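# A one-count proof that two-stage stochastic matching is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong and Schaefer proved that two-stage stochastic maximum-weight matching, with the scenarios listed in the input, is $\mathcal{NP}$-complete. We give a shorter proof. A graph with $r$ edges is turned into an instance with $r$ equally likely scenarios, and a single count shows that the optimal value is $2r$ plus the size of a maximum cut. The instance lies on a subdivided star, so the problem is strongly $\mathcal{NP}$-complete even on trees of diameter four, when the number of scenarios is part of the input. For completeness, we also recall Kong and Schaefer's factor $\frac12$ guarantee and its proof.

*Keywords:* Stochastic programming; Matching; Computational complexity; Maximum cut

## 1. Introduction

Consider a graph $G=(V,E)$ and scenarios $s=1,\ldots,r$ with probabilities $p_1,\ldots,p_r$. An edge $e$ earns $c_e\geqslant 0$ if it is selected before the scenario is known, and $d_e^s\geqslant 0$ if it is selected after scenario $s$ has been observed. A *solution* consists of a first-stage matching $M^0$ and, for each $s$, a matching $M^s$ that shares no vertex with $M^0$. The two-stage stochastic matching problem is to maximize the *value*

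$$\sum_{e\in M^0}c_e+\sum_{s=1}^r p_s\sum_{e\in M^s}d_e^s. \tag{1}$$

Kong and Schaefer (2006) introduced this problem and proved two theorems about it. The first is that it is $\mathcal{NP}$-complete, in contrast with deterministic matching (Edmonds, 1965). The second is that the better of two myopic solutions attains half of the optimum. The second theorem follows from two inequalities, and we claim no simplification of it. Our subject is the first, which is the one with a substantial proof.

That proof starts from satisfiability. It builds a gadget for each variable and a vertex for each clause, and converts satisfying assignments into matchings. It then shows that a solution reaching the target must saturate every gadget and clause vertex, and converts such a solution back into an assignment. Our proof replaces these steps with one identity, valid for every cut of a given graph.

Escoffier et al. (2010) strengthened the hardness result, improved the approximation ratio slightly and found polynomial cases. We rely on their abstract for this description and have not compared their reductions with ours line by line. Katriel et al. (2008) proved lower bounds for other two-stage matching models. For a model in which vertices arrive in two batches, Pollner et al. (2025, Appendix A) gave a reduction that again uses variable gadgets and clause vertices. He et al. (2012) showed that a two-stage selection problem with only a cardinality constraint is already $\mathcal{NP}$-hard.

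The remaining sections are arranged as follows. Section 2 contains the proof, an example and three remarks. Section 3 recalls the approximation algorithm, and Section 4 concludes.

## 2. The complexity of two-stage stochastic matching

The decision problem is the following, with all numbers rational.

*Instance:* A graph $G$, weights $c_e$ and $d_e^s$ and probabilities $p_s$, listed for $s=1,\ldots,r$, and a target $k>0$.

*Question:* Does some solution have value at least $k$?

For a simple graph $H=(N,F)$ and $S\subseteq N$, let $\operatorname{cut}(S)$ be the number of edges with exactly one end in $S$. We use one standard fact: given $H$ and a positive integer $K$, it is $\mathcal{NP}$-complete to decide whether $\operatorname{cut}(S)\geqslant K$ for some $S$ (*Simple max cut*; Garey et al., 1976). We may assume that $F\neq\emptyset$.

**Theorem 1.** *Two-stage stochastic matching, with the number of scenarios part of the input, is $\mathcal{NP}$-complete. This remains true when $G$ is a tree of diameter four, the scenarios are equally likely, and all weights are integers between $0$ and $2r$.*

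The ingredients of the proof have precedents. Kong and Schaefer use one scenario per clause, in which a single vertex seeks a partner left free by the first stage. As we recall it, Dye et al. (2003) use one scenario per edge of a graph, in a reduction from vertex cover to a service provision problem. Zhou et al. (2027), adapting Escoffier et al. (2010), join a root to every vertex of a graph in a reduction for two-stage matroid selection. Teng and Yang (2026) reduce maximum cut to an online stochastic matching problem. Counting a cut through vertex degrees is folklore. The contribution here is the short reduction that combines these devices.

**Proof.** The problem is in $\mathcal{NP}$, since a solution can be checked and evaluated in polynomial time.

Given $H=(N,F)$, let $G$ consist of a center $z$ and a path $z,v,v'$ for each $v\in N$. The scenarios are the $r=|F|$ edges of $H$, each with probability $1/r$. Set

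$$c_{vv'}=\deg_H(v)\quad\text{for } v\in N,\qquad\quad d^s_{zv}=2r\quad\text{for each end } v \text{ of } s\in F,$$

and let all other weights be zero.

Dropping edges of weight zero from $M^0$ preserves both feasibility and value. We may therefore take $M^0=\{vv':v\in S\}$, where $S$ is an arbitrary subset of $N$. This matching earns $\sum_{v\in S}\deg_H(v)=\sum_{s\in F}|s\cap S|$.

In scenario $s$, the two edges of positive weight meet at $z$, so at most one can be used. One is available exactly when $s$ has an end outside $S$, and using it adds $2r/r=2$ to (1). With the best second stage, each $s\in F$ thus contributes as follows.

| Ends of $s$ in $S$ | First stage | Second stage | Total |
|:-:|:-:|:-:|:-:|
| 0 | 0 | 2 | 2 |
| 1 | 1 | 2 | 3 |
| 2 | 2 | 0 | 2 |

Summing over $F$, the best value attainable with $S$ is

$$2r+\operatorname{cut}(S). \tag{2}$$

Hence the target $k=2r+K$ is attainable if and only if $H$ has a cut of size at least $K$. The construction takes polynomial time and meets the stated restrictions. □

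Kong and Schaefer's reduction produces bipartite graphs, equally likely scenarios and polynomially bounded weights. Theorem 1 keeps all three properties.

### 2.1. An illustration

Let $H$ be the triangle on $\{1,2,3\}$. Then $G$ has seven vertices and there are three scenarios. Each outer edge $vv'$ has first-stage weight 2. In scenario $\{u,v\}$, the edges $zu$ and $zv$ have weight 6.

Take $S=\{1,2\}$. The first stage earns 4. Scenario $\{1,2\}$ earns nothing, while each of the other two earns 6 by matching $z$ to vertex 3. The value is $4+\frac13(0+6+6)=8$. This agrees with (2), since $2r=6$ and $\operatorname{cut}(S)=2$.

### 2.2. Remarks on the reduction

None of these remarks is needed for Theorem 1.

**Remark 1.** The construction does not depend on any special property of maximum cut. Replace the weights $\deg_H(v)$ by $1$ and $2r$ by $r$. The best value attainable with $S$ becomes $r+|S|-e(S)$, where $e(S)$ counts the edges of $H$ inside $S$. Removing one end of each such edge leaves an independent set with at least $|S|-e(S)$ vertices, and $e(S)=0$ when $S$ is independent. The optimum is therefore $r$ plus the independence number of $H$, which is $\mathcal{NP}$-hard to compute (Karp, 1972). This version has first-stage weights in $\{0,1\}$ and second-stage weights in $\{0,r\}$, exactly as in Kong and Schaefer's instances.

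**Remark 2.** Unless $\mathcal P=\mathcal{NP}$, diameter four is the smallest for which the problem is hard on trees. In a tree of diameter at most three, two vertices cover all edges, so $M^0$ has at most two edges. One can try every such $M^0$ and solve each scenario separately.

**Remark 3.** Identity (2) also transfers hardness of approximation. Let $\mu$ be the size of a maximum cut of $H$. A random cut shows that $\mu\geqslant r/2$. A solution of value at least $(1-\varepsilon)(2r+\mu)$ therefore yields a set $S$ with

$$\operatorname{cut}(S)\geqslant\mu-\varepsilon(2r+\mu)\geqslant(1-5\varepsilon)\mu .$$

Maximum cut has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The same is thus true of the instances in Theorem 1.

## 3. The factor $\frac12$ guarantee

The algorithm and proof in this section are Kong and Schaefer's.

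**Algorithm 1.** Compute a maximum-weight matching $A^0$ for the weights $c$, and call its weight $w_0$. For each $s$, compute a maximum-weight matching $A^s$ for the weights $d^s$, and call its weight $w_s$. Return whichever of $(A^0,\emptyset,\ldots,\emptyset)$ and $(\emptyset,A^1,\ldots,A^r)$ has the larger value.

**Theorem 2** (Kong and Schaefer, 2006)**.** *Algorithm 1 runs in polynomial time and returns a solution whose value is at least half of the optimum.*

**Proof.** A maximum-weight matching can be found in polynomial time (Edmonds, 1965), and both candidates are solutions. In any solution, $M^0$ weighs at most $w_0$ and each $M^s$ weighs at most $w_s$. The optimum is therefore at most

$$w_0+\sum_s p_sw_s\leqslant 2\max\Big\{w_0,\ \sum_s p_sw_s\Big\},$$

which is twice the value returned. □

### 3.1. Tightness

The smallest case of Kong and Schaefer's example reduces to two disjoint edges $e,f$ and one scenario, with $c_e=d^1_f=1$ and $c_f=d^1_e=0$. Algorithm 1 earns 1. Selecting $e$ in the first stage and $f$ in the second earns 2.

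## 4. Conclusions

On a subdivided star, with the weights of Section 2, choosing a first-stage matching amounts to choosing a cut, and the expected weight is the size of that cut plus a constant. This one observation proves Kong and Schaefer's $\mathcal{NP}$-completeness theorem and extends it to trees. The reduction uses one scenario for each edge of $H$, so, like the original, it gives no information about a fixed number of scenarios.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. Journal of the ACM 45, 501–555.

Dye, S., Stougie, L., Tomasgard, A., 2003. The stochastic single resource service-provision problem. Naval Research Logistics 50, 869–887.

Edmonds, J., 1965. Maximum matching and a polyhedron with 0,1-vertices. Journal of Research of the National Bureau of Standards 69B, 125–130.

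Escoffier, B., Gourvès, L., Monnot, J., Spanjaard, O., 2010. Two-stage stochastic matching and spanning tree problems: Polynomial instances and approximation. European Journal of Operational Research 205, 19–30.

Garey, M.R., Johnson, D.S., Stockmeyer, L., 1976. Some simplified NP-complete graph problems. Theoretical Computer Science 1, 237–267.

He, Q., Ahmed, S., Nemhauser, G.L., 2012. Sell or hold: A simple two-stage stochastic combinatorial optimization problem. Operations Research Letters 40, 69–73.

Karp, R.M., 1972. Reducibility among combinatorial problems. In: Miller, R.E., Thatcher, J.W. (Eds.), Complexity of Computer Computations. Plenum, New York, pp. 85–103.

Katriel, I., Kenyon-Mathieu, C., Upfal, E., 2008. Commitment under uncertainty: Two-stage stochastic matching problems. Theoretical Computer Science 408, 213–223.

Kong, N., Schaefer, A.J., 2006. A factor $\frac12$ approximation algorithm for two-stage stochastic matching problems. European Journal of Operational Research 172, 740–746.

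Papadimitriou, C.H., Yannakakis, M., 1991. Optimization, approximation, and complexity classes. Journal of Computer and System Sciences 43, 425–440.

Pollner, T., Saberi, A., Wikum, A., 2025. Optimal rounding for two-stage bipartite matching. arXiv:2510.20153.

Teng, Y., Yang, Z., 2026. Computational hardness of online stochastic matching. arXiv:2611.23157.

Zhou, Y., Gu, Y., Du, D., Sun, H., 2027. Two-stage matroid selection under distributional ambiguity and tail risk. arXiv:2612.43634.
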